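# Nearly Optimal Auctions for Every Shrinking Market via Envy-Free Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows the valuations of a population of $n$ bidders, but only an unknown part of that population will come to her auction. Earlier guarantees for this model compare revenue with the welfare of the full population. We compare it with the revenue of the optimal anonymous truthful auction, instance by instance and for arbitrary combinatorial valuations. Our main result is that this optimum is governed by the best revenue $\mathrm{EF}$ of an envy-free sale of lotteries to the full population. If each bidder participates independently with a fixed probability $p$, the optimum lies between $p\cdot\mathrm{EF}$ and $(1+o(1))\ln\ln n\cdot\mathrm{EF}$. The factor $\ln\ln n$ is tight, including its constant. The lower bound is earned by a VCG auction with reserve prices that does not depend on $p$. When only the participation probability is known, and not the correlation, this auction is a $(1+o(1))\ln\ln n$ approximation. For additive or unit-demand bidders and $p\le 1/2$, it is a polynomial-time $2$-approximation. Our main technique reads the dual of the envy-free program as a Markov chain in which absent bidders act as traps.

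## 1 Introduction

A firm that is losing customers often knows a great deal about the market it once had, and little about who will remain. Balcan, Prasad, and Sandholm [1] formalized this problem for multi-item auctions. The seller knows a population $S$ of valuations and commits to an auction. She then faces a random submarket $S_0\subseteq S$ that contains each bidder independently with probability $p$. For submodular welfare functions, they show how to preserve an $\Omega(p^2/k^{1+\log_{1/\gamma}(4/p)})$ fraction of the efficient welfare $W(S)$. Here $k$ counts potential winners and $\gamma<1$ depends on the instance.

A guarantee in terms of $W(S)$ does not tell the seller whether her auction is close to the best one for her market. In some populations a constant fraction of $W(S)$ can be preserved, and in others it cannot. The best auction is also hard to describe. Types are multidimensional, and every bid is informative about the other bidders, since they are different members of the same population. We show that its revenue is nevertheless determined, up to a doubly logarithmic factor, by a pricing problem with no uncertainty in it.

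### 1.1 Our contributions

Let $\mathrm{OPT}_p(S)$ be the optimal expected revenue under independent participation. Let $\mathrm{ROB}_p(S)$ be the best expected revenue that can be guaranteed when each bidder participates with probability $p$ and the correlation is unknown. Let $\mathrm{EF}(S)$ be the largest revenue from selling lotteries to the full population so that nobody prefers another bidder's lottery and price. Section 2 gives the definitions. It also defines the *matching auction* $A_S$, which sells the optimal envy-free lotteries by VCG, with their envy-free prices as reserves.

**Theorem 1.1.** *Let $S$ be a population of $n\ge3$ bidders with arbitrary valuations, and let $0<p<1$.*

1. *The auction $A_S$ has expected revenue at least $p\cdot\mathrm{EF}(S)$ under every distribution in which each bidder participates with probability at least $p$.*
2. *For every $\varepsilon\in(0,1]$,*
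$$\mathrm{OPT}_p(S)\le(1+\varepsilon)^2\left(\ln\ln n+\frac{46}{\varepsilon^2(1-p)}\right)\mathrm{EF}(S).$$
3. *Uniformly over $S$ and $p\le1-(\ln\ln n)^{-1/4}$,*
$$\mathrm{ROB}_p(S)\le(1+o(1))\ln\ln n\cdot p\cdot\mathrm{EF}(S).$$
4. *For every fixed $p$, as $n\to\infty$, both*
$$\sup_{|S|=n}\frac{\mathrm{OPT}_p(S)}{\mathrm{EF}(S)}\qquad\text{and}\qquad\sup_{|S|=n}\frac{\mathrm{ROB}_p(S)}{p\cdot\mathrm{EF}(S)}$$
*equal $(1+o(1))\ln\ln n$.*

Thus one auction is an $O(\log\log n)$ approximation for every fixed rate of independent shrinkage. Under unknown correlation, this remains true even as $p\to0$. The bounds do not depend on the number of items or the range of the values, and complements are allowed.

For two standard valuation classes, the dependence on $n$ disappears.

**Theorem 1.2.** *Suppose that all bidders are additive, or that all are unit-demand. Then $A_S$ can be computed in polynomial time, and*
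$$\mathrm{OPT}_p(S)\le\max\left\{1,\frac p{1-p}\right\}\mathrm{EF}(S).$$
*For unit-demand bidders, this factor is best possible at every $p$. For both classes and every $p\le1/2$, we have $\mathrm{ROB}_p(S)\le2p\cdot\mathrm{EF}(S)$.*

The difficulty is that an auction's two kinds of constraints relate different outcomes. Supply constraints relate the bidders who are present together. Incentive constraints relate a present bidder to the absent bidders he could imitate. We connect the two with a Markov chain on $S$, built from the dual of the envy-free program and killed at absent bidders. The ratio of any auction's revenue to $\mathrm{EF}(S)$ is controlled by the chain's lifetime from its best starting state. After time $t$, no state has probability above $e^{-t}$. Hence by time about $\ln\ln n$ the chain is too dispersed to avoid the absent bidders, wherever it started.

### 1.2 Related work

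*Shrinking markets and anonymity.* Our model is that of [1]. Dobzinski and Uziely [9] study the departure of one bidder from a single-item auction. Tzamos and Wilkens [20] study anonymous single-parameter auctions, and observe that the optimal one infers each bidder's type from the other bids. The worst case over correlations follows Carroll [6].

*Approximately optimal auctions.* Logarithmic revenue guarantees relative to welfare benchmarks are known in several combinatorial settings [10, 13, 17, 19]. The standard constant approximations to optimal multi-item revenue assume independence across bidders and items [4, 5, 21]. We know of no earlier $o(\log n)$ approximation to the optimal revenue of a shrinking market with general valuations.

*Envy-freeness.* Guruswami et al. [13] introduced revenue-maximizing envy-free pricing and used VCG with reserves in matching markets. Bundle prices are studied in [10, 11], and lottery prices in [3]. The closest work in spirit is that of Devanur, Hartline, and Yan [8], who relate randomized envy-free revenue to truthful revenue for single-dimensional bidders. Their arguments use Myerson's characterization, which is unavailable here.

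*Techniques.* Selling the outcomes of one mechanism through a VCG matching is an idea from [2, 7, 14], and Lemma 2.2 is an elementary use of it. Reading dual variables as flows that define virtual valuations is due to Cai, Devanur, and Weinberg [4]. Our lifetime vector is a discrete version of the landscape function of Filoche and Mayboroda [12]. Our contribution is the upper bound on the revenue of all truthful auctions, together with the examples showing that it is tight.

## 2 Problem formulation

There are $m$ items and a population $S=\{1,\dots,n\}$. Member $i$ has quasilinear utility and a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Valuations may repeat. A *lottery* $x$ is a distribution over bundles, and $v_i(x)$ is its expected value. A tuple of lotteries is *feasible* if its entries are the marginals of a random tuple of disjoint bundles. We write $q=1-p$, and $S_0\sim_pS$ for independent participation.

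An auction maps any finite list of reported valuations to a random allocation and payments. Every auction in this paper has the following two properties.

* **Truthfulness.** For every list of other bids, bidding truthfully maximizes a bidder's expected utility and makes it nonnegative. The expectation is over the auction's coins only.
* **Anonymity.** Reordering the bids reorders the outcome accordingly.

Anonymity expresses that the seller knows the valuations in $S$ but not who holds them. It is without loss of generality if bids arrive in random order. If identities were verifiable, the seller could simply extract $W(S_0)$. Our upper bounds use only misreports within $S$, while the auctions we construct are truthful for all valuations.

Let $\Delta_p$ be the set of distributions on $2^S$ whose marginals all equal $p$. Define
$$\mathrm{OPT}_p(S)=\sup_M\ \mathbb E_{S_0\sim_pS}[\mathrm{Rev}_M(S_0)],\qquad \mathrm{ROB}_p(S)=\sup_M\inf_{D\in\Delta_p}\mathbb E_{S_0\sim D}[\mathrm{Rev}_M(S_0)].$$

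### 2.1 Envy-free revenue

A *menu* for $U\subseteq S$ is a family $(x_i,\pi_i)_{i\in U}$ of lotteries and prices. Its revenue is $\sum_i\pi_i$. It is *envy-free* if
$$v_i(x_i)-\pi_i\ge\max\{0,\ v_i(x_k)-\pi_k\}\qquad\text{for all }i,k\in U.$$
A menu need not be feasible. We let $\mathrm{EF}(S)$ be the maximum revenue of a feasible envy-free menu for $S$.

Prices may be assumed nonnegative. Indeed, if the lowest price is $-a<0$, then every utility is at least $a$, so all prices can be raised by $a$.

Call $L\in\mathbb R^{S\times S}$ a *flow matrix* if its off-diagonal entries are nonpositive, its row sums are nonnegative, and its column sums equal $1$. It defines *virtual valuations* $\Phi_j=\sum_kL_{kj}v_k$.

**Lemma 2.1.** $\displaystyle \mathrm{EF}(S)=\min_L\ \max_{x\text{ feasible}}\ \sum_{j\in S}\Phi_j(x_j)$, *where $L$ ranges over flow matrices.*

### 2.2 The matching auction

We use an anonymous lottery version of the $\lambda$-auctions of Jehiel et al. [15]. A *catalog* is a finite family of feasible tuples of lotteries, each with a nonnegative cost. It includes the empty tuple at cost zero.

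Given a list $B$ of bids $w_a$, the catalog's $\lambda$-auction chooses a tuple and a partial matching of bidders to its entries. It maximizes total reported value minus cost. Ties are broken in favor of higher cost, and then uniformly at random. Let $V(B)$ denote the maximum. A bidder $a$ who receives the lottery $x$, possibly the empty one, pays
$$w_a(x)-\big(V(B)-V(B-a)\big).$$
His utility is the objective value of the chosen outcome under his true valuation, minus $V(B-a)$. Moreover, $V(B)-w_a(x)\le V(B-a)\le V(B)$. So the auction is truthful and anonymous, and its payments are nonnegative.

The *matching auction* of a feasible menu uses the catalog of all sub-tuples of the menu. The cost of a sub-tuple is the sum of its prices. We let $A_S$ be the matching auction of a menu attaining $\mathrm{EF}(S)$.

**Lemma 2.2.** *Let $(x_i,\pi_i)_{i\in U}$ be an envy-free menu with nonnegative prices, where $U\subseteq S$.*

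*(a) If the menu is feasible, its matching auction earns at least $\sum_{i\in C}\pi_i$ on any list of bids that includes the truthful bids of $C\subseteq U$.*

*(b) There is an envy-free menu for $S$, with revenue at least $\sum_{i\in U}\pi_i$, that assigns each $x_i$ to a different member and gives the other members nothing.*

Both lemmas are proved in Appendix A. Taking expectations in (a) proves Theorem 1.1(1). By (b), $\mathrm{EF}$ is monotone in the population.

Call an auction *envy-free* if its outcome on every submarket is an envy-free menu. Matching auctions are envy-free, because VCG payments in an assignment market are Walrasian prices [16]. By monotonicity, no envy-free auction earns more than $\mathrm{EF}(S)$ on any submarket. It therefore earns at most $p\cdot\mathrm{EF}(S)$ when $S_0=S$ with probability $p$ and $S_0=\emptyset$ otherwise. So under unknown correlation, $A_S$ is exactly optimal among envy-free auctions.

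## 3 Truthful auctions can beat envy-free revenue

We give two examples, one for each term in Theorem 1.1(2). The formal constructions are in Appendix B.

In the first, the population consists of many groups, and the supply can serve only one group at a time. Each group has $N$ members, with values $1,1/2,\dots,1/N$ for interchangeable bundles. An envy-free sale earns at most $1$. But if a whole group is present, none of its members has an absent peer to imitate, and the seller can extract about $\ln N$. Once the number of groups is roughly exponential in $N$, some group is likely to be intact. A refinement, which makes groups of similar welfare compete, works under every correlation.

**Theorem 3.1.** *For all large $n$, there are a population $S$ of size $n$, with $m\le n^2$ and $\mathrm{EF}(S)=1$, and an auction $M$ with the following property. For every fixed $p\in(0,1)$, the expected revenue of $M$ is at least $(1-o(1))\ln\ln n$ under $S_0\sim_pS$, and at least $(1-o(1))\,p\ln\ln n$ under every $D\in\Delta_p$. The error terms are uniform over $p\ge1/2$.*

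In the second example, the bidders form a tree, and each wants any item belonging to himself or a descendant. The seller can charge a bidder his full value whenever all of his ancestors are present.

**Theorem 3.2.** *For all integers $\beta\ge2$ and $\Lambda\ge1$, there is a unit-demand population $S$ of size $1+\beta+\dots+\beta^{\Lambda-1}$ with $\mathrm{EF}(S)=1$ and*
$$\mathrm{OPT}_p(S)\ge\left(1-\frac1\beta\right)\frac{p(1-p^\Lambda)}{1-p}.$$

## 4 Main upper bound on revenue

Fix an auction $M$. For $i\in C\subseteq S$, let $x_i(C)$ and $\pi_i(C)$ be the lottery and expected payment of $i$ when the submarket is $C$. We use only two facts about $M$.

* **(F)** For each $C$, the tuple $(x_i(C))_{i\in C}$ is feasible.
* **(E)** For each $T$, the menu $(x_i(T+i),\pi_i(T+i))_{i\notin T}$ is envy-free for $S\setminus T$.

Fact (E) holds because a bidder $k\notin T$ who faces the bids of $T$ can report $v_i$. By anonymity, he then receives the entry of $i$.

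Adding a member to a set multiplies its probability by $p/q$. Hence, for every function $G$,
$$\mathbb E_{S_0\sim_pS}\sum_{i\in S_0}G(S_0-i,i)=\frac pq\ \mathbb E_{T\sim_pS}\sum_{i\notin T}G(T,i).\tag{1}$$

### 4.1 From revenue to the lifetime of a Markov chain

Fix $\varepsilon\in(0,1]$ and a flow matrix $L$ attaining the minimum in Lemma 2.1. Let $X$ be the continuous-time Markov chain on $S$ that jumps from $j$ to $k\ne j$ at rate $-L_{jk}$ and dies at rate $\sum_kL_{jk}$. Its transition matrices $P_r=e^{-rL}$ are nonnegative, with row sums at most $1$. Since $\mathbf 1^\top L=\mathbf 1^\top$, their column sums are $e^{-r}$. In particular,
$$P_r(j,k)\le e^{-r}\qquad\text{for all }j,k\in S,\ r\ge0.\tag{2}$$

For $U\subseteq S$, let $I_U$ be the diagonal indicator matrix of $U$. Kill the chain at an additional rate $\varepsilon$ while it is in $U$. The expected time that the killed chain spends at $i$, starting from $j$, is the $(j,i)$ entry of
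$$R^U=\int_0^\infty e^{-r(L+\varepsilon I_U)}\,dr=(L+\varepsilon I_U)^{-1}.$$
The integral converges by (2). The entries of $R^U$ are nonnegative and do not increase as $U$ grows. Define the *lifetime*
$$h(U)=\max\Big\{1,\ \max_{j}\sum_iR^U_{ji}\Big\}.$$
By (2), for every $U$,
$$h(U)\le\int_0^\infty\min\{1,ne^{-r}\}\,dr=1+\ln n.\tag{3}$$

We need two more estimates. Applying $R^U$ to $(L+\varepsilon I_U)\mathbf 1\ge\varepsilon\mathbf 1_U$ gives
$$\varepsilon\sum_{i\in U}R^U_{ki}\le1\qquad\text{for all }k.\tag{4}$$
Next, let $\rho_i=\sum_jR^U_{ji}$. The identity $\mathbf 1^\top(L+\varepsilon I_U)R^U=\mathbf 1^\top$ gives
$$\rho_i=1-\varepsilon\sum_{k\in U}R^U_{ki},\qquad\text{and hence}\qquad\frac1{1+\varepsilon}\le\rho_i\le1.\tag{5}$$

The next lemma bounds the revenue from any subpopulation using the virtual valuations of the full population.

**Lemma 4.1.** *Every envy-free menu $(x_i,\pi_i)_{i\in U}$, feasible or not, satisfies*
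$$\sum_{i\in U}\pi_i\le(1+\varepsilon)\sum_{i\in U}\sum_{j\in S}R^U_{ji}\,\Phi_j(x_i).$$

*Proof.* The right side does not involve the prices, so we may assume they are nonnegative. Write $R=R^U$ and $u_k=v_k(x_k)-\pi_k\ge0$. We have $LR=I-\varepsilon I_UR$. Envy-freeness gives $v_k(x_i)\le u_k+\pi_i$ for $i,k\in U$. Thus, for $i\in U$,
$$\begin{aligned}\sum_jR_{ji}\Phi_j(x_i)&=\sum_k(LR)_{ki}\,v_k(x_i)\\&=v_i(x_i)-\varepsilon\sum_{k\in U}R_{ki}\,v_k(x_i)\\&\ge\rho_i\pi_i+u_i-\varepsilon\sum_{k\in U}R_{ki}\,u_k,\end{aligned}$$
where the last step uses (5). Now sum over $i\in U$. By (4), the total coefficient of each $u_k$ is nonnegative. The claim follows from $\rho_i\ge1/(1+\varepsilon)$. $\square$

**Lemma 4.2.** *Let $(x_i)_{i\in C}$ be feasible, and let $Y\in\mathbb R_{\ge0}^{S\times C}$ have all row and column sums at most $h$, where $h>0$. Then $\sum_{j,i}Y_{ji}\Phi_j(x_i)\le h\cdot\mathrm{EF}(S)$.*

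*Proof.* The bipartite matching polytope is integral, so $Y/h$ is a convex combination of partial matchings. Each matching hands some of the lotteries $x_i$ to distinct members of $S$ and gives the others nothing. The result is feasible, so its total virtual value is at most $\mathrm{EF}(S)$ by the choice of $L$. $\square$

**Proposition 4.3.** $\ \mathbb E_{S_0\sim_pS}[\mathrm{Rev}_M(S_0)]\le(1+\varepsilon)\,\mathbb E[h(S\setminus S_0)]\cdot\mathrm{EF}(S)$.

*Proof.* Apply (1), then Lemma 4.1 to the menus in (E), and then (1) again. With $U=S\setminus S_0$, we obtain
$$\begin{aligned}\mathbb E[\mathrm{Rev}_M(S_0)]&=\frac pq\,\mathbb E_T\sum_{i\notin T}\pi_i(T+i)\\&\le(1+\varepsilon)\,\frac pq\,\mathbb E_T\sum_{i\notin T}\sum_jR^{S\setminus T}_{ji}\,\Phi_j(x_i(T+i))\\&=(1+\varepsilon)\,\mathbb E_{S_0}\sum_{i\in S_0}\sum_jR^{U+i}_{ji}\,\Phi_j(x_i(S_0)).\end{aligned}$$
Fix $S_0$, and set $Y_{ji}=R^{U+i}_{ji}$ for $j\in S$ and $i\in S_0$. Each column of $Y$ sums to at most $1$, by (5) applied to $U+i$. Each row sums to at most $h(U)$, because $Y_{ji}\le R^U_{ji}$. By (F) and Lemma 4.2, the double sum is at most $h(U)\,\mathrm{EF}(S)$. $\square$

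### 4.2 The lifetime among random traps

A typical starting state has lifetime of order $1/(\varepsilon q)$ at most. We need the maximum over all $n$ starting states, because the auction can direct its supply to the part of the population that has survived best.

**Lemma 4.4.** *Let $n\ge3$, and let $U$ contain each member of $S$ independently with probability $q$. Then*
$$\mathbb E[h(U)]\le(1+\varepsilon)\left(\ln\ln n+\frac{46}{\varepsilon^2q}\right).$$

*Proof.* Set $t=\ln(64\ln n)$ and $s=40/(\varepsilon^2q)$. Start the chain $X$, without the additional killing, at $j$. Let $\tau_k$ be the time it spends at $k$ during $[t,t+s]$, and define
$$F_j(U)=\mathbb E_X\Big[\mathbf 1\{X\text{ is alive at time }t+s\}\,\exp\Big(-\varepsilon\sum_{k\in U}\tau_k\Big)\Big].$$
This is an upper bound on the probability that the killed chain survives until time $t+s$, since it ignores the additional killing before time $t$.

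*The mean of $F_j$.* By the Markov property and (2),
$$\mathbb E[\tau_k^2]=2\iint_{t\le r\le r'\le t+s}P_r(j,k)\,P_{r'-r}(k,k)\,dr'\,dr\le2\,\mathbb E[\tau_k].$$
Hence $\mathbb E\sum_k\tau_k^2\le2s$.

Fix a path that is alive at time $t+s$. Over the choice of $U$, the sum $Z=\sum_{k\in U}\tau_k$ has mean $qs$ and variance at most $q\sum_k\tau_k^2$. Chebyshev's inequality gives $\Pr(Z\le qs/2)\le4\sum_k\tau_k^2/(qs^2)$. Averaging over paths and using $e^{-y}\le1/y$, we get
$$\mathbb E_U[F_j(U)]\le\frac8{qs}+e^{-\varepsilon qs/2}\le\frac{10}{\varepsilon qs}=\frac\varepsilon4.$$

*Concentration.* Adding $k$ to $U$ changes $F_j$ by at most $d_k=\varepsilon\,\mathbb E[\tau_k]$. Row $j$ of $P_r$ has sum at most $1$ and entries at most $e^{-r}$, so its Euclidean norm is at most $e^{-r/2}$. Therefore
$$\|d\|_2\le\varepsilon\int_t^{t+s}\|P_r(j,\cdot)\|_2\,dr\le2\varepsilon e^{-t/2}.$$
McDiarmid's inequality [18] states that a function of independent variables with bounded differences $d_k$ exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/\|d\|_2^2)$. With $\delta=\varepsilon/4$, it gives
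$$\Pr\big(F_j(U)>\varepsilon/2\big)\le\exp(-e^t/32)=n^{-2}.$$

*Iteration.* With probability at least $1-1/n$, we have $F_j(U)\le\varepsilon/2$ for every $j$. For such a $U$, the killed chain survives each period of length $t+s$ with probability at most $\varepsilon/2$, whatever its state at the start of the period. Hence
$$h(U)\le\frac{t+s}{1-\varepsilon/2}\le(1+\varepsilon)(t+s).$$
By (3), the remaining sets $U$ contribute at most $(1+\ln n)/n\le1$ to the expectation. The lemma follows because $1+\ln64<6$. $\square$

### 4.3 Proof of the main theorem

*Proof of Theorem 1.1.* Part 1 was proved in Section 2. Part 2 follows from Proposition 4.3 and Lemma 4.4.

For part 3, let $p\le r<1$. Draw $S_0\sim_rS$ with probability $p/r$, and otherwise let $S_0=\emptyset$. This distribution lies in $\Delta_p$, so
$$\mathrm{ROB}_p(S)\le\frac pr\,\mathrm{OPT}_r(S).\tag{6}$$
Take $\varepsilon=(\ln\ln n)^{-1/4}$ and $r=1-\varepsilon$. By part 2, the right side is at most $(1+O(\varepsilon))\ln\ln n\cdot p\cdot\mathrm{EF}(S)$.

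For part 4, the upper bounds are part 3 and part 2 with this $\varepsilon$. The lower bounds are Theorem 3.1. $\square$

We can also describe the whole transition to a market that does not shrink.

**Corollary 4.5.** *Uniformly over $1/2\le p<1$ and large $n$,*
$$\sup_{|S|=n}\frac{\mathrm{OPT}_p(S)}{\mathrm{EF}(S)}=\Theta\left(\min\left\{\ln n,\ \ln\ln n+\frac1{1-p}\right\}\right).$$

*Proof.* The upper bound follows from Proposition 4.3, Lemma 4.4, and (3), with $\varepsilon=1$. Theorem 3.1 gives a lower bound of $\Omega(\ln\ln n)$. Theorem 3.2, with $\beta=2$ and $\Lambda=\lfloor\log_2n\rfloor$, gives a lower bound of $\Omega(\min\{\ln n,1/q\})$ after padding with zero valuations. $\square$

### 4.4 Additive and unit-demand bidders

We prove Theorem 1.2 for a class containing both cases. Fix a common $d$, and suppose that $v_i(b)$ is the largest sum of at most $d$ of the item values $v_{i\ell}\ge0$ with $\ell\in b$. Unit demand is $d=1$, and additivity is $d=m$.

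*Proof of Theorem 1.2.* In any envy-free menu, replace each bundle by its owner's favorite sub-bundle of at most $d$ items. The owner's value is unchanged and no other value increases. Each lottery is then described by its vector $z$ of item probabilities, and member $j$ values it at $\sum_\ell v_{j\ell}z_\ell$. The polytope
$$z_{j\ell}\ge0,\qquad\sum_\ell z_{j\ell}\le d,\qquad\sum_jz_{j\ell}\le1\tag{7}$$
is integral. So $\mathrm{EF}(S)$ is the value of a polynomial-size linear program over (7). A solution can be decomposed into allocations in polynomial time, which yields $A_S$.

Now fix an auction $M$, and let $z_i(C)$ be the vector of $x_i(C)$ after this replacement. For each $T$, make the prices of the menu in (E) nonnegative and apply Lemma 2.2(b). We obtain an envy-free menu $(z_j^T,\pi_j^T)_{j\in S}$ with
$$\sum_jz_j^T=\sum_{i\notin T}z_i(T+i),\qquad\sum_j\pi_j^T\ge\sum_{i\notin T}\pi_i(T+i).$$
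The average of these menus over $T\sim_pS$ is envy-free. By (1) and (F), it uses at most $q/p$ units of each item, and its revenue is at least $(q/p)\,\mathbb E[\mathrm{Rev}_M(S_0)]$. Multiplying all vectors and prices by $\min\{1,p/q\}$ preserves envy-freeness and enforces (7). Thus
$$\mathrm{EF}(S)\ge\min\{q/p,1\}\cdot\mathbb E[\mathrm{Rev}_M(S_0)].$$
The bound on $\mathrm{ROB}_p$ follows from (6) with $r=1/2$.

For $p\ge1/2$, tightness follows from Theorem 3.2 as $\beta,\Lambda\to\infty$. For $p\le1/2$, take one item and $n$ bidders of value $1$. Then $\mathrm{EF}(S)=1$ and $\mathrm{OPT}_p(S)=1-q^n$. $\square$

### 4.5 Applications

Let $\Gamma_n$ be the supremum of $\mathrm{OPT}_{1/2}/\mathrm{EF}$ over populations of at most $n$ bidders from the valuation class at hand. We have shown that $\Gamma_n=O(\log\log n)$ in general, and that $\Gamma_n\le1$ for additive or unit-demand bidders.

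**Unequal participation rates.** Suppose that member $i$ participates with probability $p_i\in(0,1/2]$ and the correlation is unknown. Let $S^t=\{i:p_i\ge t\}$, and let $t^*$ maximize $t\cdot\mathrm{EF}(S^t)$.

**Corollary 4.6.** *The auction $A_{S^{t^*}}$ approximates the best revenue guarantee within a factor of $2\Gamma_n\big(1+\ln(p_{\max}/p_{\min})\big)$.*

*Proof.* By Lemma 2.2(a), this auction guarantees $g=t^*\,\mathrm{EF}(S^{t^*})$. Now draw $t$ uniformly from $[0,1/2]$, and then draw $S_0\sim_{1/2}S^t$. The marginals are $p_i$, and every auction earns at most
$$2\Gamma_n\int_0^{1/2}\mathrm{EF}(S^t)\,dt\le2\Gamma_n\Big(g+\int_{p_{\min}}^{p_{\max}}\frac gt\,dt\Big).\qquad\square$$

**Bayesian auctions.** Devanur, Hartline, and Yan [8] justify the envy-free benchmark by comparing it with optimal revenue under an i.i.d. prior. Our bound gives such a comparison for arbitrary valuations.

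**Corollary 4.7.** *If $v_1,\dots,v_n$ are i.i.d., every truthful auction has expected revenue at most $4\Gamma_{2n}\,\mathbb E[\mathrm{EF}(v_1,\dots,v_n)]$.*

*Proof.* Let the auction have expected revenue $g\ge0$, and let $S$ consist of $2n$ independent draws. When at least $n$ bidders are present, run the auction on $n$ of them chosen at random. Otherwise sell nothing. Under $S_0\sim_{1/2}S$, this earns at least $g/2$ on average over $S$. Hence $g/2\le\Gamma_{2n}\mathbb E[\mathrm{EF}(S)]$. Restricting an optimal menu to each half of $S$ shows that $\mathbb E[\mathrm{EF}(S)]\le2\,\mathbb E[\mathrm{EF}(v_1,\dots,v_n)]$. $\square$

**The welfare benchmark.** For comparison with [1], $A_S$ also has a logarithmic guarantee of the familiar kind [10, 13, 19]. Since $R^\emptyset=L^{-1}$, we have $v_i=\sum_jR^\emptyset_{ji}\Phi_j$. Apply Lemma 4.2 to an efficient allocation with $Y=R^\emptyset$. By (3) and (5), this gives $W(S)\le(1+\ln n)\,\mathrm{EF}(S)$. If the efficient allocation has $k$ winners, we may apply this bound to them alone and use monotonicity of $\mathrm{EF}$. So $A_S$ earns at least $p\,W(S)/(1+\ln k)$.

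## 5 Running and learning the auction

The envy-free program has $n^2$ inequality constraints. So it has an optimal solution supported on at most $n^2+1$ allocations, whatever the valuations. Given that solution, running $A_S$ on a submarket takes polynomially many value queries and at most $n+1$ maximum-weight matchings. For general valuations, the program has exponentially many variables, and we do not claim that it can be solved efficiently.

The seller can also do without knowing $S$ if she has seen a few past markets.

**Proposition 5.1.** *Suppose that the valuations in $S$ are distinct, and that each bidder participates with probability at least $p$ under $D$. Let $S'$ be the union of $N\ge\ln(1/\delta)/p$ independent samples from $D$. In expectation over the samples and a fresh market drawn from $D$, the auction $A_{S'}$ earns at least $(1-\delta)\,p\cdot\mathrm{EF}(S)$.*

*Proof.* Let $(\pi_i)$ be the prices of an optimal menu for $S$. Restricting this menu to $S'$ shows that $\mathrm{EF}(S')\ge\sum_{i\in S'}\pi_i$. Each $i$ lies in $S'$ with probability at least $1-q^N\ge1-\delta$. By Lemma 2.2(a), $A_{S'}$ earns at least $p\cdot\mathrm{EF}(S')$ in expectation, even though bidders outside $S'$ may appear. $\square$

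## 6 Conclusions and future research

At any fixed rate of shrinkage, envy-free revenue determines optimal truthful revenue up to a doubly logarithmic factor, and that factor cannot be removed. One matching auction achieves the corresponding approximation without knowing the rate or the correlation.

Three questions remain open. First, under independent participation our approximation ratio contains a factor $1/p$, so very small $p$ calls for a different benchmark. Second, Theorem 3.1 limits envy-free auctions, but it does not rule out a constant approximation by general $\lambda$-auctions over lotteries. Third, that example uses complements, and we do not know the gap for gross substitutes.

## A Proofs deferred from Section 2

*Proof of Lemma 2.1.* The quantity $\mathrm{EF}(S)$ is the value of a linear program whose variables are a distribution over allocations and unrestricted prices. The program is feasible, and its value is at most $W(S)$.

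For $k\ne j$, attach a multiplier $f_{kj}\ge0$ to the constraint that $k$ does not envy $j$. Attach $g_k\ge0$ to the constraint that $k$ has nonnegative utility. Set $L_{kj}=-f_{kj}$ and $L_{kk}=g_k+\sum_{j\ne k}f_{kj}$. These are exactly the matrices with nonpositive off-diagonal entries and nonnegative row sums. The Lagrangian is
$$\sum_j\pi_j+\sum_{k,j}L_{kj}\big(v_k(x_j)-\pi_j\big)=\sum_j\Phi_j(x_j)+\sum_j\pi_j\Big(1-\sum_kL_{kj}\Big).$$
Its supremum over prices is finite exactly when every column of $L$ sums to $1$. Strong duality gives the lemma. $\square$

*Proof of Lemma 2.2.* Consider any list of bids that includes the truthful bids of $C\subseteq U$. Give the pair of bidder $a$ and entry $e$ the weight $w_a(x_e)-\pi_e$. Among maximum-weight matchings, choose one, $\mu$, that matches the most members $i\in C$ to their own entry.

Suppose that entry $i$ is unmatched for some $i\in C$. By envy-freeness, moving $i$ to that entry does not lower the weight. This contradicts the choice of $\mu$. So $\mu$ uses every entry indexed by $C$.

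(a) By the tie-breaking rule, the auction chooses a tuple of cost at least $\sum_{i\in C}\pi_i$. Every entry of positive price in that tuple is matched, since dropping it would otherwise improve the objective. If $a$ receives entry $e$, deleting both shows that $V(B-a)\ge V(B)-w_a(x_e)+\pi_e$. So $a$ pays at least $\pi_e$, and the revenue is at least the cost.

(b) Take the truthful bids of $S$, with $C=U$. By duality for bipartite matching, there are $u_j,r_e\ge0$ with
$$u_j+r_e\ge v_j(x_e)-\pi_e\qquad\text{for all }j\in S,\ e\in U.$$
Equality holds on the pairs of $\mu$, and $u_j=0$ for unmatched $j$. Sell each entry $e$ to its partner at price $\pi_e+r_e$, and give unmatched members nothing at price zero. Member $j$ obtains utility $u_j\ge0$, and no other member's outcome would give him more. $\square$

## B Proofs deferred from Section 3

Both populations below can be padded with zero valuations. An added member pays nothing and does not affect the auctions. In the flow matrix, he receives a diagonal entry $1$ and zeros elsewhere.

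*Proof of Theorem 3.1.* For $N\ge2$, let
$$H_N=\sum_{r=1}^N\frac1r,\qquad J=\lceil NH_N\rceil,\qquad K=N^{J+N}.$$
Choose the largest $N$ with $KN\le n$. Since $\ln(KN)=\Theta(N\ln^2N)$, we have $H_N=(1+o(1))\ln\ln n$.

*The population.* There are $K$ colors, and color $c$ has $N$ bundles. Each bundle has one private item. In addition, each pair of bundles of different colors shares one item that belongs to no other bundle. Thus $m\le n^2$, and two distinct bundles are disjoint exactly when they have the same color. For $r=1,\dots,N$, member $(c,r)$ has value $1/r$ for any set containing a bundle of color $c$, and value zero otherwise.

*Envy-free revenue.* Let $L$ have diagonal entry $r$ at $(c,r)$. For $r<N$, let it have entry $-r$ in row $(c,r)$ and column $(c,r+1)$. All other entries are zero. This is a flow matrix, with $\Phi_{(c,1)}=v_{(c,1)}$ and
$$\Phi_{(c,r)}=r\,v_{(c,r)}-(r-1)\,v_{(c,r-1)}=0\qquad(r\ge2).$$
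An allocation serves at most one color, so Lemma 2.1 gives $\mathrm{EF}(S)\le1$. Monotonicity, applied to the single member $(1,1)$, gives equality.

*The auction.* Draw $l$ uniformly from $\{1,\dots,J\}$ and put $\nu=N^l$. The catalog has one tuple, of cost zero, for each set of $\nu$ colors. This tuple has an entry for each bundle of those colors, and the entry awards its bundle with probability $1/\nu$. The tuple is feasible, because the seller can draw one of the $\nu$ colors uniformly and deliver its bundles. The auction $M$ runs the $\lambda$-auction of this catalog.

*Revenue on a fixed submarket.* Fix $S_0$. The weight of color $c$ is $\sum_{r:(c,r)\in S_0}1/r$. Sort the weights as $H_N\ge W_1\ge\dots\ge W_K$, and put $W_*=W_{N^J+1}$. We claim that, in expectation over the coins of $M$,
$$\mathrm{Rev}_M(S_0)\ge(1-1/N)(W_*-1).\tag{8}$$

We may assume $W_1>0$. The auction then selects $\nu$ heaviest colors and serves all of their present members. Consider the selected color of rank $a\le\nu$. If one of its members is removed, the auction can replace this color by the one of rank $\nu+1$. So each of its members has utility at most $(W_a-W_{\nu+1})/\nu$, and together they pay at least
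$$\frac{W_a-N(W_a-W_{\nu+1})}\nu.$$
All payments are nonnegative, so we may count only the ranks $\nu/N<a\le\nu$. Given $l$, the revenue is therefore at least
$$(1-1/N)\Big(W_*-N\big(W_{N^{l-1}+1}-W_{N^l+1}\big)\Big).$$
The differences telescope over $l$. So the average of the subtracted term is at most $NH_N/J\le1$, which proves (8).

*Independent participation.* The number of colors that are entirely present is binomial with mean $Kp^N=N^J(Np)^N$. This mean is at least $2^NN^J$ once $N\ge2/p$. By Chebyshev's inequality, the number exceeds $N^J$ with probability $1-o(1)$, and in that case $W_*=H_N$. By (8), the expected revenue is at least $(1-o(1))H_N$.

*Arbitrary correlation.* For every $S_0$,
$$\frac1K\sum_aW_a\le W_*+\frac{N^JH_N}K\le W_*+1.$$
Under any $D\in\Delta_p$, the left side has expectation $pH_N$. By (8), the expected revenue is at least $(1-1/N)(pH_N-2)$. $\square$

*Proof of Theorem 3.2.* Take a complete $\beta$-ary tree with depths $0,\dots,\Lambda-1$, and put $n_s=1+\beta+\dots+\beta^s$. Each node is both a member and an item. Member $k$, at depth $s$, has value $1/n_s$ for any bundle that meets the subtree rooted at $k$, and value zero otherwise.

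*Envy-free revenue.* For $k$ at depth $s$, set $L_{kk}=n_s/\beta^s$, and set $L_{kk'}=-n_s/\beta^{s+1}$ for each child $k'$. All other entries are zero. The row sums are nonnegative. The column sums are $1$ because $n_s-n_{s-1}=\beta^s$. For $s\ge1$,
$$\Phi_k=\beta^{-s}\big(n_s\,v_k-n_{s-1}\,v_{\mathrm{parent}(k)}\big)\le0,$$
since a bundle that meets the subtree of $k$ also meets that of its parent. The root's virtual value is at most $1$. By Lemma 2.1 and monotonicity, $\mathrm{EF}(S)=1$.

*The auction.* For each set $Q$ of nodes that is closed under taking ancestors, the catalog contains the tuple of single items in $Q$. Its cost is $\sum_{k\in Q}1/n_{\mathrm{depth}(k)}$.

A member with positive value for an item of $Q$ must himself lie in $Q$. So total value never exceeds cost, and $V(C)=0$ for every $C\subseteq S$. All utilities are therefore zero, and the revenue equals the cost of the chosen set.

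Let $Q_0$ consist of the nodes that are present together with all of their ancestors. Giving each member of $Q_0$ his own item attains objective value zero. By the tie-breaking rule, the revenue is at least the cost of $Q_0$. The expectation of that cost is
$$\sum_{s=0}^{\Lambda-1}p^{s+1}\frac{\beta^s}{n_s}\ \ge\ \left(1-\frac1\beta\right)\frac{p(1-p^\Lambda)}{1-p}.\qquad\square$$
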